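\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\us}{\underline\sigma}
\newcommand{\LP}{\phi_n^{\rm LP}}
\newcommand{\Q}{\phi_n^{\rm Q}}

\begin{document}

\title{Dimension-Free and Rank-Free Inference for Linear Systems\\ with Unknown Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies tests of whether $p$ linear equations with estimated coefficients have a solution in a known polyhedron in $\R^d$. Bai, Ponomarev, Santos, Shaikh, Tabord-Meehan and Torgovitsky (2026) prove that a sample-splitting test is uniformly valid under a rank condition, a consistency condition on a covariance estimator, and growth conditions that typically require $p^3=o(n)$. We remove all three. For sample means, our tests have size at most $\alpha+O(n^{-1/2})$ under a single third-moment condition, for every $p$, every $d$ and every polyhedron. One test is computed from one quadratic program and polynomially many linear programs, and in regular problems it gives up arbitrarily little asymptotic power relative to theirs. A second detects all systems at distance of order $\{d(p+d)\}^{1/4}/\sqrt n$ from the null. We show that this is the minimax rate over polyhedra. For the nonnegative orthant, the same test attains the minimax rate up to a logarithmic factor, and unknowns in excess of $p$ cost only a logarithm.
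\end{abstract}

\section{Introduction}

Let $Z_1,\dots,Z_n$ be i.i.d.\ with distribution $P\in\mathbf P$. We wish to test whether $P$ belongs to
\begin{equation}\label{eq:null}
\mathbf P_0:=\{P\in\mathbf P: A(P)x=\beta(P)\text{ for some }x\in\X\}~.
\end{equation}
The matrix $A(P)\in\R^{p\times d}$ and the vector $\beta(P)\in\R^p$ must both be estimated. The set
$\X=\{x\in\R^d:A^{\sf e}x=\beta^{\sf e},\ A^{\sf i}x\le\beta^{\sf i}\}$
is known and nonempty.

Our starting point is Theorem 4.1 of Bai et al.\ (2026). Their test projects out the image under $A(P)$ of the lineality space of $\X$, chooses a separating direction on one subsample, and tests that direction on another. When the projection $M(P)$ is estimated, the theorem requires $A(P)$ to be uniformly injective on the lineality space. It also requires a covariance estimator that is consistent in operator norm, and rate conditions that typically amount to $p^3=o(n)$ up to logarithms. When $M(P)$ is known, the typical requirement is $p=o(n)$. The theorem is asymptotic and does not address power. Example \ref{eg:fail} below shows that the size of their test can tend to one if either the rank condition or the dimension conditions are dropped.

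We make three contributions. First, Theorem \ref{thm:size} gives a finite-sample size bound with no condition on ranks, dimensions or covariance estimators. The bound applies to tests in which the direction may depend on the candidate solution, so that no projection has to be estimated on the second subsample.

Second, we construct such a test, $\LP$, that needs only convex programming, whereas evaluating the test of Bai et al.\ is coNP-hard in general. Theorem \ref{thm:lp} shows that, in regular problems, $\LP$ has root-$n$ power and asymptotically rejects almost whenever their test does.

Third, Theorem \ref{thm:power} bounds the separation rate of a second test, $\Q$, uniformly over alternatives of any rank and conditioning. Theorem \ref{thm:lower} gives lower bounds for all tests. The two agree up to constants for the least favorable polyhedron, and for every polyhedron containing $[-1,1]^d$ when $p\ge4(d+1)$. For $\X=\R^d_+$ they agree up to $\log^3(p\wedge d)$, and up to constants when $d\ge p^3$. We do not obtain a single test that is both tractable and rate-optimal for every $\X$, although $\Q$ is both when $\X=\R^d$ and $p\ge4(d+1)$.

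Among other tests of \eqref{eq:null}, those of Cox, Shi and Shimizu (2025) and Goff and Mbakop (2026) are uniformly valid under rank conditions, with a bounded number of estimated coefficients. Liu (2025) avoids rank conditions and obtains pointwise validity. Budanova and Mbakop (2026) obtain uniform validity and root-$n$ local power for the value of a linear program when known constraints bound the unknowns. Their uniformly valid procedure solves a nonconvex program in each bootstrap draw. Gangrade et al.\ (2024) bound the cost of feasibility testing under bandit feedback, which is a different sampling model. We know of no earlier dimension-free size bound or high-dimensional minimax rate for \eqref{eq:null}.

Several ingredients are borrowed. The homogenization, the truncation and the quadratic program come from Bai et al. Refuting each candidate solution separately follows Anderson and Rubin (1949) and Berger (1982); Chang and Kuchibhotla (2024) develop related confidence sets in growing dimension. For a single candidate, the direction used by $\Q$ is that of Kim and Ramdas (2024). Inference from independent block estimators appears in Ibragimov and M\"uller (2010) and Kuchibhotla, Balakrishnan and Wasserman (2024), and a piecewise linear scale estimate appears in Lord (1947). The lower bounds adapt the second-moment method for spiked covariances (Perry et al., 2018), soft covering (Wyner, 1975), moment matching (Lepski, Nemirovski and Spokoiny, 1999; Blanchard, Carpentier and Gutzeit, 2018), and sparse mixtures (Baraud, 2002).

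Section \ref{sec:ex} gives two examples and Section \ref{sec:geom} describes the geometry of the null. Section \ref{sec:test} presents the tests and Section \ref{sec:lower} the lower bounds. Proofs are in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $0<\alpha<1/2$, and
\[ B(P):=(A(P),-\beta(P))\in\R^{p\times(d+1)}~. \]
In the \emph{sample-mean case}, $B(P)=E_P[G(Z_i)]$ for a known function $G$, and all estimators are averages of $G(Z_i)$.

\section{Examples}\label{sec:ex}

\begin{example}[Instrumental variables with shape restrictions]\label{eg:iv}
Suppose $Y=X'x+U$, $E_P[WU]=0$ and $x\in\X$. This is the sample-mean case with $G=W(X',-Y)$. When $X$ and $W$ are vectors of indicators, it is the model of Freyberger and Horowitz (2015). The size bound for $\LP$ will require only a bound on $\max_kE_P|W_kU|^3$. The instruments may be weak, irrelevant, collinear, or more numerous than the observations.
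\end{example}

\begin{example}[Failure of the projection test]\label{eg:fail}
Let $\X=\R$, $n=2k$ and $p=j+1$, where $j\le k$ and $j\to\infty$. Let $\zeta_i\in\R^p$ have first entry zero and remaining entries independent and uniform on $\{-1,1\}$. We observe
\[ A_i=\sqrt{j/k}\,e_1+\zeta_i~,\qquad \beta_i=\zeta_i~, \]
whose means are $A(P)$ and $\beta(P)$. The null holds with $x=0$. Apply the test of Bai et al.\ with equal subsamples, their choice of direction, and a truncation constant $0<\us<\sqrt{\pi/8}/z_{1-\alpha}$. Appendix \ref{app:fail} shows that it rejects with probability tending to one.

For $j=k$, their rank condition holds and only their dimension conditions (Assumptions 4.4 and 4.5) are at issue. For $j=\lfloor\log k\rfloor$, only their rank condition fails. In both cases our tests reject with probability at most $\alpha+O(n^{-1/2})$.
\end{example}

\section{A Characterization of the Distance to $\mathbf P_0$}\label{sec:geom}

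Write $u=(z,t)\in\R^d\times\R$. The homogenization of $\X$ is the polyhedral cone
\[ \K:=\{(z,t):t\ge0,\ A^{\sf e}z=t\beta^{\sf e},\ A^{\sf i}z\le t\beta^{\sf i}\}~. \]
Let the $\ell$ columns of $L$ be an orthonormal basis of $\K\cap-\K$, and set
\[ \rho(u):=t+\mathbf 1'(t\beta^{\sf i}-A^{\sf i}z)~,\qquad
\cH:=\{u\in\K:L'u=0,\ \rho(u)=1\}~. \]
On $\K$, the linear function $\rho$ is nonnegative and vanishes exactly on the range of $L$. Hence every $u\in\K$ can be written as $Lw+\rho(u)v$ with $v\in\cH$.

Let $\mathbf C_0$ be the set of matrices $(A,-b)$ such that $Ax=b$ for some $x\in\X$. We use two results of Bai et al.\ (Lemmas 3.2 and B.2). The set $\cH$ is a nonempty compact polyhedron. A matrix $B$ lies in the closure of $\mathbf C_0$ if and only if $Bu=0$ for some nonzero $u\in\K$. The second result suggests measuring violations of the null by
\[ \delta(B):=\min\{\|Bu\|:u\in\K,\ \|u\|=1\}~, \]
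a distance to feasibility in the sense of Renegar (1995).

If $\ell>p$, then $\delta\equiv0$ and no alternative is separated from the null, so we suppose $\ell\le p$. Let $\U^*$ be the set of nonzero points that lie in a face of $\K$ of dimension at most $p+1$. Let $F$ be the number of faces of dimension $p+1$, and define the effective dimension
\[ D:=\min\{\dim\K,\ p+1+\log(F\vee1)\}\le d+1~. \]
For $\X=\R^d_+$ we have $F=\binom{d+1}{p+1}$, so $D\le C\min\{d,p\log d\}$ for $d\ge2$ and a universal $C$.

\begin{lemma}\label{lem:geom}
(i) $\delta(B)$ is the distance from $B$ to $\mathbf C_0$ in both the operator and Frobenius norms. (ii) If $\delta(B)=0$, then $Bu=0$ for some $u\in\U^*$. (iii) $\U^*$ is covered by at most $e^D$ subspaces of dimension at most $D$.
\end{lemma}

\section{The Tests}\label{sec:test}

\subsection{Description of the Tests}

Split the sample into parts of sizes $n_1$ and $n_2=2qm$, and divide the second part into $2q$ blocks of size $m$. Let $\hat B_1$ estimate $B(P)$ on the first part. Let $\hat B^{[1]},\dots,\hat B^{[2q]}$ be obtained by applying one estimator to each block, and define
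\[ \hat B_2:=\frac1{2q}\sum_{b=1}^{2q}\hat B^{[b]}~,\qquad
\hat C_k:=\frac{\hat B^{[2k]}-\hat B^{[2k-1]}}{2\sqrt q}\quad(1\le k\le q)~. \]
For independent standard normal $\mathbb Z_0,\dots,\mathbb Z_q$, let $c_q>0$ solve
\[ P\Big\{\mathbb Z_0>c_q\max_{1\le k\le q}|\mathbb Z_k|\Big\}=\int_0^\infty\{2\Phi(x/c_q)-1\}^q\,d\Phi(x)=\alpha~. \]
Fix a truncation function $f(y,u)\ge0$, which may be identically zero. We say that $y\in\R^p$ \emph{refutes} $u\in\K$ if
\begin{equation}\label{eq:refute}
y'\hat B_2u>\max\Big\{c_q\max_{1\le k\le q}|y'\hat C_ku|,\ \frac{z_{1-\alpha}f(y,u)}{\sqrt{n_2}}\Big\}~.
\end{equation}
The largest contrast takes the place of a standard error. Its advantage is that it is piecewise linear in $u$.

Let $\U\subseteq\K\setminus\{0\}$ be nonrandom. We call $\phi_n\in\{0,1\}$ a \emph{refutation test on $\U$} if there are directions $\hat y(u)$, measurable functions of the first part of the sample, such that $\phi_n=1$ implies that $\hat y(u)$ refutes $u$ for every $u\in\U$.

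\subsection{Size of the Tests}

Our only assumption concerns scalar projections of the estimated residual at one solution of the system.

\begin{assumption}\label{ass:main}
There are $\kappa,r\ge0$ with the following property. For each $P\in\mathbf P_0$ there is $u=u(P)\in\U$ with $B(P)u=0$. For each $y\in\R^p$ there is then a mean-zero, square-integrable $\psi(Z_i)$ such that, with $s:=(E_P\psi^2)^{1/2}\vee f(y,u)$,
\begin{enumerate}
\item[(a)] $E_P|\psi|^3\le\kappa s^3$;
\item[(b)] $P\big\{\big|\sqrt m\,y'\hat B^{[1]}u-m^{-1/2}\sum_{i\in\text{block }1}\psi(Z_i)\big|>rs\big\}\le r$.
\end{enumerate}
\end{assumption}

In the sample-mean case, part (b) holds with $\psi=y'Gu$ and $r=0$, so only the moment condition (a) remains. For nonlinear estimators, $r$ measures the linearization error, which may itself depend on the dimension.

\begin{theorem}\label{thm:size}
Under Assumption \ref{ass:main}, every refutation test on $\U$ satisfies
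\[ \sup_{P\in\mathbf P_0}E_P[\phi_n]\le\alpha+C_\alpha\,q\Big(r+\frac{\kappa}{\sqrt m}\Big) \]
for all $n_1,m,q,p,d$ and $\X$, where $C_\alpha$ depends only on $\alpha$. If $\hat B^{[1]}$ is Gaussian with mean $B(P)$ and any covariance, the bound is $\alpha$.
\end{theorem}

\subsection{Procedures for Selecting the Directions}

\paragraph{A test computed by linear programming.}
Take $\U=\K\setminus\{0\}$ and $f(y,u)=\us\|y\|_1\rho(u)$ with $\us>0$, which extends the truncation of Bai et al. Define
\[ \hat A_0:=\hat B_1L~,\qquad \hat M:=\mathbf I_p-\hat A_0\hat A_0^\dagger~,\qquad
\hat S:=\mathbf I_{d+1}-L\hat A_0^\dagger\hat B_1~, \]
so that $\hat B_1\hat S=\hat M\hat B_1$. Let $\hat b$ be the point of least norm in $\hat M\hat B_1\cH$. If $\hat b=0$ or $\hat A_0$ has rank less than $\ell$, we do not reject.

Otherwise let $\hat y:=\hat b/\|\hat b\|$, which is the direction of Bai et al.\ up to scale. Choose unit vectors $a_0,\dots,a_\ell$ forming a regular simplex in the range of $\hat A_0$, so that $\sum_ia_i=0$ and $a_i'a_j=-1/\ell$ for $i\ne j$. For a tuning parameter $\eta>0$, set
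\[ g_i:=L\hat A_0^\dagger a_i~,\qquad y_j:=\hat y-\eta a_j\qquad(0\le i,j\le\ell)~. \]
If $\ell=0$, set $y_0=\hat y$. The test $\LP$ rejects if, for every $j$, the direction $y_j$ refutes $g_i$ for all $i\ne j$ and refutes $\hat Sv$ for all $v\in\cH$.

\begin{lemma}\label{lem:lp}
For every $\eta>0$, $\LP$ is a refutation test on $\K\setminus\{0\}$. Apart from linear algebra, it is computed by one convex quadratic program and $(2q+1)(\ell+1)$ linear programs over $\cH$.
\end{lemma}

\begin{remark}\label{rem:compare}
In Example \ref{eg:iv}, Minkowski's inequality and $\rho(x,1)\ge1$ give Assumption \ref{ass:main} with $r=0$ and $\kappa=\sup_P\max_kE_P|W_kU|^3/\us^3$. The test also remains valid in the setting of Bai et al. Under their Assumptions 4.1--4.3 and 4.5, with $q$ fixed and $n_1\asymp n_2$, $\LP$ has asymptotic size at most $\alpha$ for a sequence $\eta_n\to0$ with $\sqrt n\eta_n\to\infty$. See Appendix \ref{app:compare}.
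\end{remark}

The next result shows that the wider validity costs little in regular problems. Let $\phi^{\rm B}_{n,\alpha'}$ be the test of Bai et al.\ at level $\alpha'$, with estimated projection and with the same split and $\us$. It is written out in Appendix \ref{app:lp}.

\begin{theorem}\label{thm:lp}
Consider the sample-mean case with $p,d,\X,q$ fixed, $n_1\asymp n_2$, $\eta_n\to0$ and $\sqrt n\eta_n\to\infty$. Suppose $\sup_nE_{P_n}\|G\|^3<\infty$ and, if $\ell\ge1$, the least singular value of $B(P_n)L$ is bounded away from zero.
\begin{enumerate}
\item[(i)] If $\sqrt n\,\delta(B(P_n))\to\infty$, then $E_{P_n}[\LP]\to1$.
\item[(ii)] For every $\alpha'<\alpha$, $\limsup_nP_n\{\phi^{\rm B}_{n,\alpha'}=1,\ \LP=0\}\le\epsilon_q$. Here $\epsilon_q$ depends only on $(q,\alpha,\alpha',\X)$ and tends to zero as $q\to\infty$.
\end{enumerate}
\end{theorem}

If $\delta(B)>0$, then $BL$ has full column rank. Part (i) therefore covers every fixed alternative with three moments outside the closure of $\mathbf C_0$.

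\begin{remark}
Evaluating $\phi^{\rm B}_{n,\alpha}$ is coNP-hard even for $p=1$ and $\X=[-1,1]^d$. Given a graph, let the second subsample contain the rows $A_i=\pm(e_a-e_b)'$ for each edge $\{a,b\}$, and let $\beta_i$ be constant. The numerator of their statistic is then constant on $\cH$, and the largest sample variance is a known multiple of the maximum cut. After scaling the data so that the truncation is inactive, the test decides whether the maximum cut is below a threshold set by $\beta_i$. Their Remark 4.2 proposes a more conservative linear program based on an affine upper bound for the standard error.
\end{remark}

\paragraph{A rate-optimal test.}
Take $f(y,u)=\us\|y\|\|u\|$ with $\us\ge0$. The test $\Q$ rejects if $\hat B_1u$ refutes $u$ for every $u\in\U^*$. It is a refutation test on $\U^*$, and Lemma \ref{lem:geom}(ii) supplies a solution $u(P)\in\U^*$ for each $P\in\mathbf P_0$.

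If $\X=\R^d$ and $\us=0$, then $\Q$ rejects exactly when the $2q$ matrices $\hat B_1'(\hat B_2\pm c_q\hat C_k)$ have positive definite symmetric parts. For general $\X$ it involves copositivity checks, for which we claim no efficient algorithm.

\begin{theorem}\label{thm:power}
Consider the sample-mean case with $n_1\wedge n_2\ge n/5$. Suppose that, for some $\sigma>0$ with $\sigma\ge\us$ and all unit vectors $y$ and $u$,
\begin{equation}\label{eq:mgf}
E_P\exp\{\lambda\,y'(G-B(P))u\}\le e^{\lambda^2\sigma^2/2}\qquad\text{whenever }|\lambda|\sigma\le\sqrt{(p+D)/n}~.
\end{equation}
For each $\epsilon\in(0,1)$ there is $C$, depending only on $(\alpha,q,\epsilon)$, such that $E_P[\Q]\ge1-\epsilon$ whenever
\[ \delta(B(P))\ge C\sigma\,\frac{\{D(p+D)\}^{1/4}}{\sqrt n}~. \]
\end{theorem}

Condition \eqref{eq:mgf} holds in all dimensions if the projections are uniformly sub-Gaussian. If $p+D\le n$, sub-exponential projections suffice, as in Example \ref{eg:iv} with sub-Gaussian vectors $W$ and $(X',Y)'$. With $d$ and $\sigma$ fixed and sub-Gaussian projections, $\Q$ is consistent at fixed distance from the null as long as $p=o(n^2)$.

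\section{Lower Bounds}\label{sec:lower}

Suppose $G(Z_i)=B+\sigma W_i$, where $B$ is unrestricted, $\sigma$ is known, and $W_i$ has independent standard normal entries. Fix $\epsilon\in(0,1-\alpha)$. Let $\Delta^*(\X,p)$ be the infimum of those $\Delta$ for which some level-$\alpha$ test, possibly randomized, has power at least $1-\epsilon$ whenever $\delta(B)\ge\sigma\Delta/\sqrt n$. By sufficiency, $\Delta^*$ does not depend on $n$ or $\sigma$. Theorems \ref{thm:size} and \ref{thm:power} give, for every $\X$,
\begin{equation}\label{eq:upper}
\Delta^*(\X,p)\le C\{D(p+D)\}^{1/4}~.
\end{equation}

\begin{theorem}\label{thm:lower}
There are $c>0$ and $d_0$, depending only on $(\alpha,\epsilon)$, such that the following hold for $d\ge d_0$.
\begin{enumerate}
\item[(i)] If $\X\supseteq[-1,1]^d$ and $p\ge4(d+1)$, then $\Delta^*(\X,p)\ge c(pd)^{1/4}$.
\item[(ii)] There is a polytope $\X\subset\R^d$ such that $\Delta^*(\X,p)\ge c\sqrt d$ for every $p\ge1$.
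\item[(iii)] If $p\ge d_0$, then $\Delta^*(\R^d_+,p)\ge c\{D(p+D)\}^{1/4}/\log^3(p\wedge d)$. The logarithm may be omitted if $d\ge p^3$.
\end{enumerate}
In particular, $\sup_{\X\subseteq\R^d}\Delta^*(\X,p)\asymp\{d(p+d)\}^{1/4}$ for all $p\ge1$ and $d\ge d_0$.
\end{theorem}

For the orthant, the minimax distance is thus $\sigma\{p(p\wedge d)\}^{1/4}/\sqrt n$ up to logarithms. It is of exact order $\sigma\sqrt{p\log d/n}$ when $d\ge p^3$. Part (ii) shows that this mild dependence on $d$ does not extend to all polyhedra.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20.

Bai, Y., K. Ponomarev, A. Santos, A. M. Shaikh, M. Tabord-Meehan and A. Torgovitsky (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904, version of November 2026.

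Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24.

Blanchard, G., A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electron. J. Stat.} 12.

Budanova, S. and E. Mbakop (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

Chang, W. and A. K. Kuchibhotla (2024). Confidence sets for Z-estimation problems using self-normalization. arXiv:2407.12278.

Cox, G., X. Shi and Y. Shimizu (2025). Testing inequalities linear in nuisance parameters. arXiv:2510.27633.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1.

Freyberger, J. and J. L. Horowitz (2015). Identification and shape restrictions in nonparametric instrumental variables estimation. \emph{J. Econometrics} 189.

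Gangrade, A., A. Gopalan, V. Saligrama and C. Scott (2024). Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648.

Goff, L. and E. Mbakop (2026). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.

Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28.

Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30.

Kuchibhotla, A. K., S. Balakrishnan and L. Wasserman (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Liu, Y. (2025). Synthetic parallel trends. arXiv:2511.05870.

Lord, E. (1947). The use of range in place of standard deviation in the $t$-test. \emph{Biometrika} 34.

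Perry, A., A. S. Wein, A. S. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46.

Renegar, J. (1995). Linear programming, complexity theory and elementary functional analysis. \emph{Math. Programming} 70.

Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.
\par}

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Lemma \ref{lem:geom}}

(i) The function $\delta$ is 1-Lipschitz in operator norm and vanishes on $\mathbf C_0$, so both distances are at least $\delta(B)$. If $u$ attains $\delta(B)$, then $B-Buu'$ annihilates $u$ and hence lies in the closure of $\mathbf C_0$. Both norms of $Buu'$ equal $\delta(B)$.

(ii) Choose a nonzero $u\in\K\cap\ker B$ whose smallest containing face $\mathcal F$ has least dimension. Suppose $\dim\mathcal F\ge p+2$. Then $V:=\ker B\cap\operatorname{span}\mathcal F$ has dimension at least two. If $V\subseteq\mathcal F$, then $u$ lies in the face $\K\cap-\K$, which has dimension $\ell\le p$, a contradiction. So $V\setminus\mathcal F$ is nonempty and open in $V$, and contains a vector $\tilde u$ linearly independent of $u$. The segment from $u$ to $\tilde u$ meets the relative boundary of $\mathcal F$ at a nonzero point of $\ker B$. This contradicts minimality.

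(iii) If $D=\dim\K$, use the span of $\K$. Otherwise $\dim\K>p+1$, and each face of dimension at most $p+1$ lies in one of dimension $p+1$. Use the spans of these $F\le e^D$ faces. \qed

\subsection{Proof of Theorem \ref{thm:size}}

Fix $P\in\mathbf P_0$ and let $u=u(P)$. Rejection implies that $\hat y(u)$ refutes $u$, and $\hat y(u)$ is independent of the blocks. It therefore suffices to bound the probability that a fixed $y$ satisfying (a) and (b) refutes $u$.

Write $\bar z=z_{1-\alpha}$, $f=f(y,u)$ and $\sigma^2=E_P\psi^2$. Let
\[ X_b:=\sqrt m\,y'\hat B^{[b]}u~,\qquad S_b:=m^{-1/2}\sum_{i\in\text{block }b}\psi(Z_i)~. \]
The linear forms $\lambda_0(x):=(2q)^{-1/2}\sum_bx_b$ and $\lambda_k(x):=(x_{2k}-x_{2k-1})/\sqrt2$ on $\R^{2q}$ are orthonormal, and \eqref{eq:refute} reads
\[ \lambda_0(X)>\max\Big\{c_q\max_{k\ge1}|\lambda_k(X)|,\ \bar zf\Big\}~. \]
In the Gaussian case the $X_b$ are i.i.d.\ centered normal, so this event has probability at most $\alpha$.

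In general, the event $\mathcal E:=\{\max_b|X_b-S_b|\le rs\}$ has probability at least $1-2qr$. We may assume $\sqrt{2q}\,r\le\bar z/2$, since otherwise the claimed bound exceeds one for $C_\alpha\ge3/\bar z$. Put $\tau:=1\wedge(\bar z\sqrt\alpha/2)$.

Suppose first that $\sigma\le\tau f$. Then $s=f$, and on $\mathcal E$ refutation implies $\lambda_0(S)>\bar zf/2$. If $f=0$, then $S=0$ almost surely and this has probability zero. If $f>0$, Chebyshev's inequality bounds its probability by $4\sigma^2/(\bar zf)^2\le\alpha$.

Suppose next that $\sigma>\tau f$. Then $s\le\sigma/\tau$, and on $\mathcal E$ refutation implies that $S/\sigma$ lies in the convex set
\[ \mathcal R:=\Big\{x:\lambda_0(x)>c_q\max_{k\ge1}|\lambda_k(x)|-\gamma\Big\}~,\qquad
\gamma:=(\sqrt{2q}+\sqrt2c_q)\,r/\tau~. \]
The standard Gaussian measure of $\mathcal R$ is at most $\alpha+\gamma/\sqrt{2\pi}$. Replace the independent coordinates of $S/\sigma$ by standard normals one at a time. Every one-dimensional section of $\mathcal R$ is an interval, and $E_P|\psi|^3/\sigma^3\le\kappa/\tau^3$. By the Berry--Esseen theorem, each of the $2q$ replacements changes the probability by at most $C\kappa/(\tau^3\sqrt m)$ for a universal $C$. Since $c_q\le c_1$, the bound follows. \qed

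\subsection{Proof of Lemma \ref{lem:lp}}

For fixed $y$, condition \eqref{eq:refute} consists of $2q+1$ strict homogeneous linear inequalities in $u$. Checking one of them on $\hat S\cH$ is a linear program, which gives the count. The set of points refuted by $y$ is also closed under addition and under multiplication by positive scalars.

Because $\hat Sv-v$ lies in the range of $L$, each nonzero $u\in\K$ can be written as $Lw+\rho(u)\hat Sv$ with $v\in\cH$. The $g_i$ span the range of $L$ and sum to zero. Expanding $Lw$ in the $g_i$ and subtracting the smallest coefficient from all coefficients gives $Lw=\sum_{i\ne j}\mu_ig_i$ with $\mu_i\ge0$. The index $j$ depends only on $u$ and the first subsample, and $\rho(u)$ and the $\mu_i$ are not all zero. Thus $\LP=1$ implies that $\hat y(u):=y_j$ refutes $u$. \qed

\subsection{Proof of Theorem \ref{thm:lp}}\label{app:lp}

Let $\hat A_{0,2},\hat M_2,\hat S_2$ be defined as $\hat A_0,\hat M,\hat S$ with $\hat B_2$ in place of $\hat B_1$. In our notation, $\phi^{\rm B}_{n,\alpha'}=1$ if and only if $\hat b\ne0$ and
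\begin{equation}\label{eq:bai}
\sqrt{n_2}\,\hat y'\hat M_2\hat B_2v>z_{1-\alpha'}\,(\hat\sigma_v\vee\us\|\hat y\|_1)\quad\text{for all }v\in\cH~.
\end{equation}
Here $\hat\sigma_v^2$ is the sample variance, on the second subsample, of
\begin{equation}\label{eq:baivar}
\hat y'\hat M_2G(Z_i)\hat S_2v-(\hat M_2\hat B_2v)'G(Z_i)L\hat A_{0,2}^\dagger\hat y~.
\end{equation}

Under our conditions, $\hat B_1-B(P_n)$, $\hat B_2-B(P_n)$, $\hat C_k$ and $\hat S-\hat S_2$ are $O_P(n^{-1/2})$. With probability tending to one, $\hat A_0$ and $\hat A_{0,2}$ have full rank, and their pseudoinverses, $\hat S$ and the $g_i$ are bounded by a constant. We work on this event and on $\{\hat b\ne0\}$.

For $i\ne j$ we have $y_j'\hat B_1g_i=y_j'a_i=\eta_n/\ell$. Since $\sqrt n\eta_n\to\infty$, the probability that some $y_j$ fails to refute some such $g_i$ tends to zero. It remains to consider $\hat Sv$ for the finitely many vertices $v$ of $\cH$.

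(i) The least-norm property of $\hat b$ and $\hat Ma_j=0$ give $y_j'\hat B_1\hat Sv\ge\|\hat b\|$ on $\cH$. For $v\in\cH$ we have $\hat Sv\in\K$ and $\|\hat Sv\|\ge\|v\|$. Hence
\[ \|\hat b\|=\min_{v\in\cH}\|\hat B_1\hat Sv\|\ge\delta(\hat B_1)\min_{v\in\cH}\|v\|~. \]
This bound does not use $\hat b\ne0$, and it shows that $\sqrt n\|\hat b\|\to\infty$ in probability. Both $y_j'(\hat B_2-\hat B_1)\hat Sv$ and the right side of \eqref{eq:refute} are $O_P(n^{-1/2})$, which proves (i).

(ii) Because $\hat y'\hat A_0=0$, we have $\hat y'\hat A_{0,2}=O_P(n^{-1/2})$. Together with $a_j'\hat B_1\hat S=0$, this gives
\begin{equation}\label{eq:num}
y_j'\hat B_2\hat Sv-\hat y'\hat M_2\hat B_2v
=\hat y'\hat A_{0,2}L'(\hat S-\hat S_2)v-\eta_na_j'(\hat B_2-\hat B_1)\hat Sv=o_P(n^{-1/2})~.
\end{equation}
It also gives $\hat A_{0,2}^\dagger\hat y=o_P(1)$ and $\hat M_2\hat y=\hat y+o_P(1)$. Let $s_v\ge\us$ be the larger of $\us\|\hat y\|_1$ and the standard deviation of $\hat y'G\hat Sv$ given the first subsample. The sample covariance of $G$ is consistent, so \eqref{eq:baivar} yields $\hat\sigma_v\vee\us\|\hat y\|_1=s_v+o_P(1)$. By \eqref{eq:num}, condition \eqref{eq:bai} therefore implies
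\begin{equation}\label{eq:lowernum}
\sqrt{n_2}\,y_j'\hat B_2\hat Sv>z_{1-\alpha'}s_v-o_P(1)~.
\end{equation}

Put $z^*:=(z_{1-\alpha}+z_{1-\alpha'})/2$ and $\pi_q:=P\{c_q\max_{k\ge1}|\mathbb Z_k|\ge z^*\}$. Given the first subsample, the variables $\sqrt{n_2}\,\hat y'\hat C_k\hat Sv/s_v$ are independent, centered, normalized sums. Their summands have variance at most one and bounded third moments. Also $y_j=\hat y+o(1)$. By the central limit theorem, outside an event of probability $\pi_q+o(1)$, the right side of \eqref{eq:refute} at $(y_j,\hat Sv)$ is at most $\{z^*s_v+o_P(1)\}/\sqrt{n_2}$ for every $j$. Comparison with \eqref{eq:lowernum} proves the bound, with $\epsilon_q$ equal to $\pi_q$ times the number of vertices.

Finally, $\max_{1\le k\le q}|\mathbb Z_k|/\sqrt{2\log q}\to1$ in probability. The definition of $c_q$ then forces $c_q\sqrt{2\log q}\to z_{1-\alpha}<z^*$, so $\pi_q\to0$. \qed

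\subsection{Proof of Theorem \ref{thm:power}}

Write $B=B(P)$, $E_1=\hat B_1-B$ and $E_2=\hat B_2-B$. Let $\Pi_V$ denote orthogonal projection onto $V$. Each of $E_1,E_2,\hat C_k$ has the form $\sum_iw_i(G(Z_i)-B)$ with $|w_i|\le K/n$, where $K:=5\sqrt q$. Set
\[ T:=6+\log\frac{q+3}\epsilon~,\qquad \gamma:=2TK\sigma\sqrt{D/n}~,\qquad \bar\gamma:=2TK\sigma\sqrt{(p+D)/n}~. \]
For each subspace $U$ in Lemma \ref{lem:geom}(iii), consider the $q+3$ inequalities
\[ \|E_1\Pi_U\|\le\bar\gamma~,\qquad \|\Pi_{BU}E_1\Pi_U\|\le\gamma~,\qquad
\|\Pi_{\hat B_1U}E\,\Pi_U\|\le\gamma\quad(E=E_2,\hat C_1,\dots,\hat C_q)~. \]
By Lemma \ref{lem:conc}, each fails with probability at most $e^{-(T-5)D}$. For the last $q+1$, the lemma is applied conditionally on the first subsample. All of them hold for all $U$ with probability at least $1-(q+3)e^{-(T-6)D}\ge1-\epsilon$.

On that event, take a unit vector $u\in\U^*$ and put $y=\hat B_1u$ and $b=\|Bu\|\ge\delta(B)$. Then $y'Bu\ge b^2-\gamma b$ and $\|y\|\le b+\bar\gamma$. Each of $|y'E_2u|$, $|y'\hat C_ku|$ and $f(y,u)/\sqrt{n_2}$ is at most $\gamma\|y\|$. The left side of \eqref{eq:refute} minus its right side is thus at least
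\[ b^2-\gamma b-(1+c_q+z_{1-\alpha})\,\gamma\,(b+\bar\gamma)~. \]
Since $\gamma\le\bar\gamma$, this is positive when $b\ge(4+2c_q+2z_{1-\alpha})\sqrt{\gamma\bar\gamma}$. The stated condition on $\delta(B)$ ensures this. Homogeneity extends the conclusion to all of $\U^*$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

By sufficiency we observe $Y=\Theta+W$, where $\Theta=\sqrt nB/\sigma$ and $W$ is standard Gaussian. Power functions are continuous in $\Theta$, so a level-$\alpha$ test has power at most $\alpha$ on $\{\delta=0\}$.

Put $\omega:=(1-\alpha-\epsilon)/3$. To prove $\Delta^*\ge\Delta$, it suffices to find priors $\pi_0,\pi_1$ on $\Theta$ with $\pi_0\{\delta=0\}=1$ and $\pi_1\{\delta<\Delta\}\le\omega$, such that the laws of $Y$ are within $\omega$ in total variation. Indeed, the least power over $\{\delta\ge\Delta\}$ is then at most $\alpha+2\omega<1-\epsilon$.

We use ${\rm TV}\le\frac12\sqrt{\chi^2}$. We also use that, for $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

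\paragraph{Part (i).}
Let $\Gamma$ be a $p\times(d+1)$ standard Gaussian matrix, and let $u$ be independent and uniform on $\{\pm1\}^{d+1}/\sqrt{d+1}$. Set $\tau^2:=(\omega/2)\sqrt{(d+1)/p}$ and $\gamma:=\tau^2/(1+\tau^2)$.

Under $\pi_1$, let $\Theta=\tau\Gamma$. Then $\delta(\Theta)\ge\tau\sqrt p/4\ge c(pd)^{1/4}$ with probability at least $1-2e^{-p/32}$. Under $\pi_0$, let $\Theta=\tau\Gamma(\mathbf I-uu')$. Since $u$ or $-u$ belongs to $\K$, we have $\delta(\Theta)=0$.

The rows of $Y/\sqrt{1+\tau^2}$ are i.i.d.\ $N(0,\mathbf I)$ under $\pi_1$. Under $\pi_0$ and given $u$, they are i.i.d.\ $N(0,\mathbf I-\gamma uu')$. With $\tilde u$ an independent copy of $u$, Gaussian integration gives
\[ 1+\chi^2=E\{1-\gamma^2(u'\tilde u)^2\}^{-p/2}\le Ee^{p\gamma^2(u'\tilde u)^2}
\le\Big(1-\frac{2p\gamma^2}{d+1}\Big)^{-1/2}\le1+\omega^2~. \]
The first inequality uses $\gamma^2\le1/2$. The second uses that $\sqrt{d+1}\,u'\tilde u$ is sub-Gaussian with variance proxy one.

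\paragraph{Part (ii).}
Let $N:=\lceil e^{d/16}\rceil$, and let $\X$ be the convex hull of points $s_1,\dots,s_N\in\{\pm1\}^d$ to be chosen. Let $\Theta_s$ have first row $(s',-d)/6$ and all other rows zero.

Under $\pi_0$, take $\Theta=\Theta_{s_j}$ with $j$ uniform. The system is solved by $x=s_j$. Under $\pi_1$, take $\Theta=\Theta_s$ with $s$ uniform on $\{\pm1\}^d$. By Hoeffding's inequality, $\max_js's_j\le d/2$ with probability at least $1-Ne^{-d/8}$. In that case $\delta(\Theta_s)\ge d/(12\sqrt{d+1})$.

Let $\varphi_s$ be the $N(s/6,\mathbf I_d)$ density, $\bar\varphi$ its average over $s\in\{\pm1\}^d$, and $\varphi$ the standard normal density. Since $\cosh\ge1$, we have $\bar\varphi\ge e^{-d/72}\varphi$, and so $\int\varphi_s^2/\bar\varphi\le e^{d/24}$. If the $s_j$ are drawn independently and uniformly, then
\[ E\int\frac{(N^{-1}\sum_j\varphi_{s_j}-\bar\varphi)^2}{\bar\varphi}\le\frac{e^{d/24}}N\le e^{-d/48}~. \]
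Some choice of $s_1,\dots,s_N$ therefore has $\chi^2\le e^{-d/48}$, which proves (ii).

\paragraph{Part (iii) when $d\ge p^3$.}
Here $\K=\R^{d+1}_+$. Divide the columns into $p$ groups, each of size at least $M:=\lfloor d/p\rfloor$, and put $\lambda^2:=p\log(1+\omega^2M/p)$.

Under $\pi_1$, every column in group $g$ equals $\lambda e_g$. Then $\|\Theta u\|\ge\lambda\|u\|$ for all $u\ge0$. Under $\pi_0$, choose one column uniformly and independently from each group and subtract $\lambda\mathbf 1/p$ from it. The chosen columns sum to zero, so $\delta(\Theta)=0$. Independence across groups gives
\[ 1+\chi^2\le\{1+(e^{\lambda^2/p}-1)/M\}^p\le e^{\omega^2}~. \]
Hence $\Delta^*\ge\lambda\ge c\sqrt{p\log d}$, because $M/p\ge d^{1/3}/2$. Since $D\le Cp\log d$, this proves the claim.

\paragraph{Part (iii) when $d<p^3$.}
Let $k:=p\wedge d$. In this range $\{D(p+D)\}^{1/4}\le C(pk)^{1/4}\log^{1/2}k$. It thus suffices to show that $\Delta^*\ge c(pk)^{1/4}\log^{-5/2}k$. Limits below are as $k\to\infty$, uniformly in $(p,d)$. Put
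\[ h:=\lfloor k/20\rfloor~,\qquad J:=\lceil\log h\rceil~,\qquad \tau^2:=\tfrac12\sqrt{h/p}~,\qquad \gamma:=\frac{\tau^2}{1+\tau^2}~. \]
Under $\pi_i$, draw angles $\theta_1,\dots,\theta_h$ independently from the measure $\nu_i$ of Lemma \ref{lem:moments}. Form the unit vector $x:=h^{-1/2}(\cos\theta_j,\sin\theta_j)_{j\le h}\in\R^{2h}$. With $\Gamma$ an independent $(p-1)\times2h$ standard Gaussian matrix, set
\[ \Theta:=\begin{pmatrix}\tau\Gamma&-\tau\Gamma x&0\\0&0&\sqrt p\,\mathbf 1'\end{pmatrix}\in\R^{p\times(d+1)}~. \]

Under $\pi_0$ we have $x\ge0$, and $\Theta$ annihilates $(x,1,0)\in\K$. Under $\pi_1$, with probability tending to one, the negative part of $x$ satisfies $\|x_-\|^2\ge e^{-5}J^{-5}/2$ and the least singular value of $\Gamma$ is at least $\sqrt p/2$. For $(z,t,v)\ge0$ we have $\|z-tx\|\ge t\|x_-\|$, and so
\[ \|(z,t)\|\le\|z-tx\|+2t\le3\|z-tx\|/\|x_-\|~. \]
Also $\mathbf 1'v\ge\|v\|$. Therefore
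\[ \delta(\Theta)\ge\min\{\tau\sqrt p\,\|x_-\|/6,\ \sqrt p\}\ge c(pk)^{1/4}\log^{-5/2}k~. \]

It remains to compare the laws of $Y$. Let $Y_1$ and $Y_2$ be the blocks of $Y$ corresponding to $\tau\Gamma$ and $-\tau\Gamma x$. The other entries are independent of these and have the same law under both priors. The block $Y_1$ is independent of $x$ and has $N(0,1+\tau^2)$ entries. Because $\|x\|=1$,
\[ Y_2\mid(Y_1,x)\sim N\big(-\gamma Y_1x,\ (1+\gamma)\mathbf I_{p-1}\big)~. \]
Condition on a value of $Y_1$ with $\|Y_1\|\le2\sqrt{(1+\tau^2)p}$, an event of probability tending to one. Change the laws of the angles from $\nu_0$ to $\nu_1$ one at a time, conditioning on the other angles.

After centering and scaling, each step compares mixtures of $N(\mu(\theta),\mathbf I)$ under $\theta\sim\nu_0$ and $\theta\sim\nu_1$. Here $\mu(\theta)$ is linear in $(\cos\theta,\sin\theta)$ and $\|\mu(\theta)\|\le\gamma\|Y_1\|/\sqrt h\le1$. Let $f_0,f_1$ be the mixture densities, $\varphi$ the standard normal density, and $\nu:=\nu_0-\nu_1$. Then
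\[ \int\frac{(f_0-f_1)^2}{\varphi}=\sum_{j\ge0}\frac1{j!}\iint\{\mu(\theta)'\mu(\tilde\theta)\}^j\,d\nu(\theta)\,d\nu(\tilde\theta)\le\frac8{(J+1)!}~, \]
since the terms with $j\le J$ vanish. By the Cauchy--Schwarz inequality, the $h$ steps together cost at most $h\sqrt{2/(J+1)!}\to0$ in total variation. This proves (iii).

The last assertion of the theorem follows from \eqref{eq:upper}, using (i) when $p\ge4(d+1)$ and (ii) otherwise. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:conc}
Suppose \eqref{eq:mgf} holds, and let $E=\sum_{i\le n}w_i(G(Z_i)-B(P))$ with nonrandom $|w_i|\le K/n$. Let $V\subseteq\R^p$ and $U\subseteq\R^{d+1}$ be subspaces of dimension at most $x$, where $1\le x\le p+D$. Then, for $T>0$,
\[ P\{\|\Pi_VE\Pi_U\|>2TK\sigma\sqrt{x/n}\}\le e^{-(T-5)x}~. \]
\end{lemma}

\begin{proof}
Let $\lambda:=\sqrt{nx}/(K\sigma)$, so that $|\lambda w_i|\sigma\le\sqrt{x/n}$. For unit $y$ and $u$, \eqref{eq:mgf} gives $E_Pe^{\lambda y'Eu}\le e^{x/2}$. Hence $P\{y'Eu>TK\sigma\sqrt{x/n}\}\le e^{x/2-Tx}$. The unit spheres of $V$ and $U$ have $1/4$-nets of at most $9^x$ points each, and $\|\Pi_VE\Pi_U\|$ is at most twice the maximum of $y'Eu$ over the nets. A union bound and $\log81+1/2<5$ finish the proof.
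\end{proof}

\begin{lemma}\label{lem:moments}
For each integer $J\ge1$ there are probability measures $\nu_0$ on $[0,\pi/2]$ and $\nu_1$ on $[-\pi/2,\pi/2]$ that give equal integrals to all trigonometric polynomials of degree at most $J$, and such that $\nu_1\{\sin\theta\le-J^{-5/2}\}\ge e^{-5}$.
\end{lemma}

\begin{proof}
Let $\theta_*:=-2\arctan J^{-5/2}$, so that $\sin\theta_*\le-J^{-5/2}$. Let $R$ be a real trigonometric polynomial of degree at most $J$ with $|R|\le1$ on $[0,\pi/2]$. Then $Q(s):=(1+s^2)^JR(2\arctan s)$ is a polynomial of degree at most $2J$, and $|Q|\le e$ on $[0,J^{-1/2}]$. The extremal property of Chebyshev polynomials gives
\[ |R(\theta_*)|\le|Q(-J^{-5/2})|\le e\cosh\{2J\operatorname{arccosh}(1+2/J^2)\}\le e^5~. \]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $[0,\pi/2]$, of total variation at most $e^5$, with $\int R\,d\mu=R(\theta_*)$ for every $R$ of degree at most $J$. Let $\mu_*$ be the unit mass at $\theta_*$. Taking $R=1$ shows that $\mu_+$ and $\mu_-+\mu_*$ have the same mass $M\in[1,e^5]$. Set $\nu_0=\mu_+/M$ and $\nu_1=(\mu_-+\mu_*)/M$.
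\end{proof}

\section{Comparison with the Projection Test}

\subsection{Details for Example \ref{eg:fail}}\label{app:fail}

Here $\cH$ consists of the single point $v=(0,1)$. Let $a:=\sqrt{j/k}$ and $\hat M_1:=\hat M$. For $s=1,2$, let $W_s$ be $\sqrt k$ times the mean of $\zeta_i$ on subsample $s$. Direct calculation gives
\[ \hat M_s\hat B_sv=a\hat M_se_1~,\qquad \hat M_se_1=\frac{\|W_s\|^2e_1-\sqrt j\,W_s}{j+\|W_s\|^2}~. \]
Condition \eqref{eq:bai} is invariant to the scale of $\hat y$, so take $\hat y=\hat M_1e_1/\|\hat M_1e_1\|_1$. The coordinates of $W_s$ are independent and have bounded fourth moments. Hence, in probability, $\|W_s\|^2/j\to1$, $\|W_1\|_1/j\to\sqrt{2/\pi}$ and $W_1'W_2/j\to0$. It follows that $\|\hat y\|=O_P(j^{-1/2})$ and
\[ \sqrt k\,\hat y'\hat M_2\hat B_2v
=\frac{\sqrt j\,(\|W_1\|^2\|W_2\|^2+jW_1'W_2)}{(j+\|W_2\|^2)(\|W_1\|^2+\sqrt j\,\|W_1\|_1)}\to\sqrt{\pi/8}~. \]

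Up to a term not depending on $i$, expression \eqref{eq:baivar} equals $w'\zeta_i$, where
\[ w:=-a\{(\hat A_{0,2}^\dagger e_1)\hat M_2\hat y+(\hat A_{0,2}^\dagger\hat y)\hat M_2e_1\}~. \]
Since $\|\hat A_{0,2}\|\ge a$, we have $\|w\|\le2\|\hat y\|$. A $k\times j$ matrix of independent signs has norm $O_P(\sqrt k)$ when $j\le k$, by Hoeffding's inequality and the net argument of Lemma \ref{lem:conc}. Thus $\hat\sigma_v=o_P(1)$, and the test rejects with probability tending to one if $z_{1-\alpha}\us<\sqrt{\pi/8}$.

On the other hand, $E(y'\zeta_i)^4\le3\{E(y'\zeta_i)^2\}^2$ for all $y$. Assumption \ref{ass:main} therefore holds for any $f$, with $u=v$, $r=0$ and $\kappa=3^{3/4}$.

\subsection{Details for Remark \ref{rem:compare}}\label{app:compare}

We use the constants of Bai et al.\ and read their assumptions as applying to each subsample. Let $\Psi$ be the influence function of the estimator of $B=B(P)$, and write $M=M(P)$. For $P\in\mathbf P_0$, choose $v\in\cH$ with $MBv=0$.

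If $M$ is known, apply $\LP$ to $MB$ with $\X$ intersected with the orthogonal complement of its lineality space, so that $\ell=0$. Their Assumptions 4.1(a) and 4.3 give a linearization error of norm $o_P(1)$ and $E_P|y'M\Psi v|^3\le K_\xi^3\|y\|_1^3$. This is Assumption \ref{ass:main} with $u=v$, $\kappa=(K_\xi/\us)^3$ and $r\to0$.

If $M$ is estimated, let $u:=v-L(BL)^\dagger Bv$, so that $Bu=0$ and $\rho(u)=1$. Put $\Lambda_n:=K_{2,p}K_{1,p}^{1/2}\ge1$. Their Assumptions 4.1--4.3 and 4.5 and their Lemma C.5 give, uniformly in $P$,
\[ E_P|y'M\Psi u|^3\le K_\xi^3\|y\|_1^3~,\qquad E_P(y'\Psi u)^2\le C\Lambda_n^2\|y\|^2~,\qquad \Lambda_n\|\hat A_0-BL\|=o_P(1)~. \]
They also give $\Lambda_n=o(\sqrt n)$ and a linearization error at $u$ of norm $o_P(1)$.

Take $\eta_n:=(\Lambda_n\sqrt n)^{-1/2}$, so that $\Lambda_n\eta_n\to0$ and $\sqrt n\eta_n\to\infty$. With $\underline s$ their lower bound on the least singular value of $BL$,
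\[ \|(\mathbf I-M)y_j\|\le\|\hat A_0-BL\|/\underline s+\eta_n=o_P(1/\Lambda_n)~,\qquad \|y_j\|\ge1~. \]
For fixed $y$ with $\|y\|\ge1$ and $\Lambda_n\|(\mathbf I-M)y\|=o(1)$, take $\psi=y'M\Psi u$. The omitted term $y'(\mathbf I-M)\Psi u$ has variance $o(1)$, so (a) and (b) hold with $\kappa=(K_\xi/\us)^3$ and $r\to0$. The proof of Theorem \ref{thm:size} uses (a) and (b) only at the selected direction, which is of this form with probability tending to one. The claim follows.

\end{document}
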